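# Local Plasticity Pays the Cost of Matrix Multiplication to Do Exact Backpropagation on Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive coding networks learn by rules in which a synapse sees only the two neurons that it connects. Salvatori et al. showed that such networks reproduce *backpropagation* (BP) exactly on convolutional architectures, with constant overhead in neurons and time. Their kernel update, however, adds up changes made at distant synapses. We determine what it costs to make this operation local as well.

Consider a layer with $P$ positions, $C$ channels, and a fixed kernel size. Suppose that $n$ neurons, with arbitrary wiring and arbitrary smooth local rules, predict within $\tau$ steps and learn from one example every $T$ steps. We prove that $n\tau T=\Omega(PC\min\{P,C\})$, unless the contributions of different neurons largely cancel. The bound also holds for networks that only have a constant correlation with BP, and an exact Hebbian circuit attains it. If cancellation is unrestricted and $P=\Theta(C)$, the least number of neurons for exact BP in constant time is, up to constant factors, the tensor rank of $C\times C$ matrix multiplication. Thus, an overhead of $C^{o(1)}$ is possible if and only if the matrix multiplication exponent is $2$.

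## 1 Introduction

*Predictive coding networks* (PCNs) began as a model of the visual cortex [1] and are now a leading account of how a brain could approximate BP [2]. Their attraction is *local plasticity*: a weight changes by the product of two activities available at its synapse. *Zero-divergence inference learning* (Z-IL) makes the agreement with BP exact on fully connected networks [3]. Salvatori et al. [4] extended it to *convolutional neural networks* (CNNs), using two neurons per unit and one inference step per layer.

One operation in this extension is not local. Equation (11) of [4] sums the updates of all synapses that share a kernel entry, and gives the result to each of them. This objection to weight sharing is well known [5], and a sleep phase can equalize the weights approximately [6]. To our knowledge, however, no lower bound is known. Some better circuit might keep the exactness, size, and speed of Z-IL while being entirely local.

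We study how far the result of [4] can be improved in this direction. We allow any wiring, any number of synapses, and unlimited memory inside each synapse. In this model, a frozen convolutional layer needs only $O(PC)$ neurons and $O(1)$ steps, and so does a plastic layer without sharing. Any further cost comes from weights that are both shared and plastic.

Our contributions are the following.

- We prove a lower bound on the product of neurons, prediction time, and learning time. It covers approximate BP, and depends on one parameter that measures cancellation between neurons (Theorem 1).
- We match it with an exact Hebbian circuit (Theorem 2). For $P\ge C$, this circuit learns in $O(\sqrt C)$ steps with $O(PC)$ neurons, whereas every exact synchronization of a locally connected layer takes $\Omega(C)$ steps.
- We show that, with no restriction on cancellation, the cost in constant time is a tensor rank (Theorem 3). Removing the overhead is then equivalent to multiplying $C\times C$ matrices with $O(C^2)$ bilinear products.

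## 2 Preliminaries

Norms and inner products of matrices and tensors are entrywise Euclidean. The kernel size $k$ is fixed, and asymptotic constants may depend on it.

*Table 1: Notation.*

| Positions | Channels | Kernel offsets | $\min\{P,C\}$ | Neurons | Latency | Steps per example |
|---|---|---|---|---|---|---|
| $P$ | $C$ | $k$ | $D$ | $n$ | $\tau$ | $T$ |

### 2.1 Convolutional Layers Trained with BP

As in the circulant setting of [4], the $P$ positions form a discrete torus. The kernel uses a set $S$ of $k$ distinct offsets, and there are $C$ input and $C$ output channels. An input $X\in\mathbb R^{C\times P}$ has the patch matrix $\hat X\in\mathbb R^{kC\times P}$, where $\hat X_{(c,s),p}=X_{c,p+s}$. The kernel is a matrix $K\in\mathbb R^{C\times kC}$.

**Prediction:** The layer outputs $Y=K\hat X$.

**Learning:** The layer receives an error $\delta\in\mathbb R^{C\times P}$, the negative gradient of the loss with respect to $Y$. It returns the error $\nabla_X\langle\delta,K\hat X\rangle$ to the previous layer and, with learning rate $\alpha>0$, sets
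$$K\leftarrow K+\alpha\,\delta\hat X^{\top}.\tag{1}$$
This is the update that Z-IL reproduces.

### 2.2 Local Networks

A *local network* has $n$ neurons, and neuron $i$ has one real activity $z_{i,t}$ at step $t$. We call the pair $(i,t)$ a *slot*. A slot is either clamped to one entry of the data or computed as
$$z_{i,t}=\sum_{j=1}^n\psi_{i,j,t}\big(z_{i,<t},\,z_{j,<t}\big),\tag{2}$$
where $z_{i,<t}$ is the whole history of neuron $i$. The functions $\psi_{i,j,t}$ are twice continuously differentiable and otherwise arbitrary. They may depend on the initial kernel, but not on the data. The slots that are clamped or read out are fixed in advance.

The term $\psi_{i,j,t}$ is the current through the synapse from $j$ to $i$. Weights and eligibility traces are covered, since they are functions of the two histories. Applying an activation function takes one extra step, using the term $j=i$. So does copying a neuromodulatory signal into a neuron's history, which covers three-factor rules. In particular, Z-IL without weight sharing is a local network, up to a constant factor in time. A nonlinear dendritic branch counts as a neuron.

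The network works in *rounds* of $T$ steps, one per example. It has *latency* $\tau$ if it receives $X$ and emits its prediction within the first $\tau$ steps of each round. It receives $\delta$ later in the round. It is *exact* if its predictions equal those of BP for every sequence of inputs and errors. It need not store the kernel in any particular form. Our constructions also return the error to the previous layer, although the lower bounds do not require this.

### 2.3 Comparing a Local Network with BP

We teach each kernel entry at a single position, and then test the network at all positions.

Choose a maximal set of positions $p_1,\dots,p_r$ such that the sets $p_i-S$ are disjoint. By maximality, the sets $p_i+S-S$ cover the torus, so $r\ge P/k^2$. Let $m=\lceil C/r\rceil$. Give each input channel $c$ a distinct pair consisting of a round $e(c)\le m$ and a position $p(c)\in\{p_1,\dots,p_r\}$.

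For $\Lambda\in\mathbb R^{C\times kC}$, the *probe experiment* presents in round $e\le m$ the data
$$X_{c,p(c)}=1,\qquad \delta_{a,\,p(c)-s}=\Lambda_{a,(c,s)}/\alpha,$$
for all $a$, all $s\in S$, and all $c$ with $e(c)=e$. The other entries are zero. By Eq. (1), these rounds change $K$ into $K+\Lambda$. Round $m+1$ presents an arbitrary input $X$, and we stop after its first $\tau$ steps. The experiment lasts
$$N=mT+\tau\le(k^2C/P+2)\,T\le 3k^2CT/D\tag{3}$$
steps.

Let $Y(\Lambda,X)$ be the last prediction of the network. At any chosen point $(\Lambda,X)$, define the tensor
$$B=\frac{\partial^2Y}{\partial\Lambda\,\partial X}\in\mathcal K\otimes\mathcal X\otimes\mathcal Y,$$
where $\mathcal K$, $\mathcal X$, and $\mathcal Y$ are the spaces of kernels, inputs, and outputs. It records how teaching changes the response to later inputs. For BP, it is the tensor $M$ of the bilinear map $(\Lambda,X)\mapsto\Lambda\hat X$, which has $kPC^2$ entries equal to one and all others zero. If $B\neq0$, the *correlation with BP* is
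$$\rho=\frac{\langle B,M\rangle}{\|B\|\,\|M\|}.$$
An exact network has $B=M$ and $\rho=1$.

## 3 Local Networks with Bounded Cancellation

### 3.1 Contributions of Single Neurons

For slots $u,w,v$, let $\kappa_u=\nabla_\Lambda z_u$ and $\xi_w=\nabla_Xz_w$, and let $\eta_v$ be the derivative of $Y$ with respect to a perturbation added at $v$. Let $h_{uwv}$ be the second partial derivative, in $z_u$ and $z_w$, of the right-hand side of Eq. (2) for $v$. Set $h_{uwv}=0$ if $v$ is clamped. As shown in Appendix A,
$$B=\sum_{u,w,v}h_{uwv}\;\kappa_u\otimes\xi_w\otimes\eta_v.\tag{4}$$

A synapse joins only two neurons. Hence, whenever $h_{uwv}\ne0$, exactly one neuron owns at least two of the three slots. We assign the term to that neuron, and write $B_i$ for the sum of the terms assigned to neuron $i$. Then $B=\sum_iB_i$, and the *cancellation ratio* is
$$\nu=\frac{\sum_i\|B_i\|^2}{\|\sum_iB_i\|^2}.$$

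If the contributions have nonnegative inner products with each other, then $\nu\le1$. The ratio does not depend on the orthonormal bases of $\mathcal K,\mathcal X,\mathcal Y$, so it does not penalize distributed codes. It also measures fragility. If the $B_i$ are multiplied by independent gains of mean $1$ and variance $\epsilon^2$, the relative mean squared error of $B$ is $\nu\epsilon^2$.

### 3.2 A Lower Bound for All Local Rules

**Theorem 1.** *Every local network satisfies, at every point where $B\ne0$,*
$$n\,\tau\,T\ \ge\ \frac{\rho^2}{9k^2\,\nu}\;PC\min\{P,C\}.$$

*Proof (Sketch).* The full proof is in Appendix A.

**Step 1:** The activities of a neuron depend, to first order, on at most $N$ directions of $\Lambda$. In the last round, the neuron sees at most $\tau$ directions of the input and affects at most $\tau$ directions of the output. Every term of $B_i$ is subject to two of these three restrictions.

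**Step 2:** The projection of $M$ onto the span of such terms has squared norm at most $3kN\tau$.

**Step 3:** Since $\|M\|^2=kPC^2$, the Cauchy–Schwarz inequality gives the result. ∎

For example, suppose that a local network has the size and speed of Z-IL, that is, $n=O(PC)$ and $T=O(1)$, and that $\nu=O(1)$. Then $|\rho|=O(D^{-1/2})$. On large layers, its learning is almost orthogonal to BP.

### 3.3 Hebbian Networks That Attain the Bound

We call a local network *Hebbian* if its neurons are linear, its connections are switched on and off by a fixed schedule, and every plastic weight follows
$$\theta_{ij}\leftarrow\theta_{ij}+\alpha_t\,z_{i,t}\,z_{j,t}\tag{5}$$
with preset rates $\alpha_t$. This is the timed product rule that Z-IL uses.

**Theorem 2.** *For all integers $1\le\sigma\le b\le D$, there is an exact Hebbian network with $\nu=1$ and*
$$\tau=O(\sigma),\qquad T=O(b),\qquad n=O\!\Big(PC+\frac{PCD}{\sigma b}\Big).$$

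For $\sigma b\le D$, this matches Theorem 1 up to a constant factor.

We describe the case $P\ge C$ here, and give the full proof in Appendix B. Cut the kernel into tiles $I\times J$ with $|I|,|J|\le b$. Cut the positions into $g=\lceil P/\sigma\rceil$ groups $Q$ of size at most $\sigma$. Each triple $(I,J,Q)$ receives a *module* of $|J|$ presynaptic and $|I|$ postsynaptic neurons, whose weights $\theta^Q_{I,J}$ hold a copy of the tile.

**Algorithm 1** (one round, run by all modules in parallel).

1. **Prediction.** For each $p\in Q$, load $\hat X_{J,p}$ on the presynaptic side and transmit it. Add the result to the prediction at position $p$.
2. **Feedback.** For each $p\in Q$, load $\delta_{I,p}$ on the postsynaptic side and transmit it backwards. Add entry $(c,s)$ of the result to the returned error at $(c,p+s)$.
3. **Local update.** For each $p\in Q$, load both $\hat X_{J,p}$ and $\delta_{I,p}$, and apply Eq. (5) with rate $g\alpha$.
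4. **Averaging.** For each $j\in J$, set the presynaptic side to the indicator of $j$, so that postsynaptic neuron $a$ reads $\theta^Q_{aj}$. Through fixed lateral synapses, replace its activity by $g^{-1}\sum_{Q'}\theta^{Q'}_{aj}-\theta^Q_{aj}$. Apply Eq. (5) with rate $1$.

Phase 4 is the rule of Pogodin et al. [6], without its regularizer and with indicator inputs. The gain in speed comes from the tiling. Smaller tiles are averaged faster but need more neurons, and reusing each tile at several positions recovers these neurons.

## 4 Local Networks with Unrestricted Cancellation

We now drop every assumption on $\nu$. The *rank* of a tensor is the least number of real rank-one tensors that sum to it. Let $R$ be the rank of $M$.

**Theorem 3.** *Every exact local network satisfies*
$$n\tau T\ge \frac{RD}{9k^2C}.$$
*Conversely, there is an exact local network with $n=O(R)$ and $\tau,T=O(1)$. Hence, if $P=\Omega(C)$, the least number of neurons for exact BP in constant time is $\Theta(R)$.*

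Let $R_C$ be the rank of $C\times C$ matrix multiplication. It is standard that $R_C=C^{\omega+o(1)}$, where $\omega\ge2$ is the matrix multiplication exponent [7, Ch. 15].

**Corollary 4.** *Let $P=\Theta(C)$. The least number of neurons for exact BP in constant time is $\Theta(R_C)$. In particular:*

1. *An exact local network with $O(PC)$ neurons and $T=O(1)$ exists if and only if $R_C=O(C^2)$.*
2. *One with $PC\cdot C^{o(1)}$ neurons and $T=C^{o(1)}$ exists if and only if $\omega=2$.*

Both results are proved in Appendix C. They show that Theorem 1 needs a parameter such as $\nu$. Since $\omega\le9/4$ [8, 9], for $P=\Theta(C)$ there are exact constant-time networks with at most $C^{9/4+o(1)}$ neurons, rather than $C^3$. By Theorem 1, every such network has $\nu\ge C^{3/4-o(1)}$.

## 5 Computational Analysis of Local CNNs

We first compare Theorem 2 with the existing approach, which synchronizes the weights of a locally connected layer. The next bound holds for any $n$ and $\nu$.

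**Proposition 5.** *Suppose that the $kC^2$ synapses from one input patch to its $C$ output neurons hold the kernel of BP at the start of every round, and that each weight is a differentiable function of the histories of its two neurons. Then $T\ge D/(6k^2)$.*

*Proof.* After $m$ rounds of the probe experiment, these weights equal $K+\Lambda$, so their Jacobian in $\Lambda$ has rank $kC^2$. They are functions of at most $(k+1)CN$ activities. Thus, $N\ge C/2$, and Eq. (3) gives the claim. ∎

*Table 2: Cost of exact BP for one layer with $P\ge C$.*

| Implementation | Local | Neurons | $\tau$ | $T$ |
|---|---|---|---|---|
| Z-IL with a shared kernel [4] | no | $O(PC)$ | $O(1)$ | $O(1)$ |
| Synchronized locally connected layer | yes | any | any | $\Omega(C)$ |
| Theorem 2, $\sigma=b=1$ | yes | $O(PC^2)$ | $O(1)$ | $O(1)$ |
| Theorem 2, $\sigma=1$, $b=C$ | yes | $O(PC)$ | $O(1)$ | $O(C)$ |
| Theorem 2, $\sigma=b=\lceil\sqrt C\rceil$ | yes | $O(PC)$ | $O(\sqrt C)$ | $O(\sqrt C)$ |
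| Theorem 3 | yes | $\le PC^{\omega-1+o(1)}$ | $O(1)$ | $O(1)$ |

Now consider $L$ convolutional layers separated by smooth activation functions. Call an implementation *layerwise* if each layer is a separate exact local network that receives its input after the previous layer has finished its prediction, and each example is completed before the next one begins.

**Corollary 6.** *Among layerwise implementations with $O(PC)$ neurons and $\nu=O(1)$ in each layer, the optimal number of steps per example is $\Theta(L+\sqrt{LD})$.*

*Proof.* The latencies sum to at most $T$. So $T\ge L$, and some layer has latency at most $T/L$. Theorem 1 for this layer gives $T^2/L=\Omega(D)$.

Conversely, use Theorem 2 in every layer. Activation functions and their derivatives add $O(PC)$ neurons and $O(1)$ steps per layer. Run the prediction and feedback phases layer by layer, and then update all layers in parallel. This takes $O(L\sigma+b)$ steps. If $L\le D$, take $\sigma=\lceil\sqrt{D/L}\rceil$ and $b=\lceil\sqrt{LD}\rceil$. Otherwise, take $\sigma=1$ and $b=D$. In both cases $\sigma b\ge D$, so each layer has $O(PC)$ neurons. ∎

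In this class, locality slows Z-IL down by a factor of $\Theta(1+\sqrt{D/L})$.

## 6 Related Work

Z-IL has been extended to general computational graphs [10]. Zahid et al. [11] showed that the variants of predictive coding that recover BP are no faster than BP, using the number of layers that an error must cross. Seely and Gould [12] obtain BP at equilibrium in linear networks by adding dual variables. These works concern the passage of errors between layers, whereas our bounds already apply to one layer that is handed the correct error.

Bartunov et al. [5] measured the accuracy lost when weight sharing is removed. The closest work is that of Pogodin et al. [6], whose lateral connections and sleep phase yield approximately shared weights. The same obstacle arises in analog arrays, where Rasch et al. [13] replicate the kernel for speed and let the copies differ. None of these works bounds the cost of arbitrary local circuits.

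Several of our tools are classical. Extracting a low-rank decomposition from second-order terms goes back to Strassen [14]. Bounding the overlap of matrix multiplication with rank-one tensors is the argument behind its nuclear norm [15], and $\nu$ is a relative of the growth factor studied by Dai and Lim [16]. The tiling follows three-dimensional parallel matrix multiplication [17]. The communication lower bounds of [18] assume that the classical products are computed one by one, which Theorem 1 does not. Fast matrix multiplication has been implemented in constant-depth threshold circuits [19]. What is new here is the decomposition that local plasticity imposes on learning, and the matching bounds that follow from it.

## 7 Conclusion

The exactness of Z-IL on CNNs survives strict locality. Its efficiency does not when cancellation is bounded: the product of neurons, latency, and learning time must grow by a factor of order $\min\{P,C\}$, and this factor suffices. With unrestricted cancellation and $P=\Theta(C)$, the overhead in constant time is $C^{\omega-2+o(1)}$.

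Our lower bounds assume smooth rules, so they do not cover discrete spikes. Our constructions use a clock and symmetric weights, as Z-IL does, and we do not charge for wire length. The optimal trade-off for large $\nu$ and growing $T$ remains open.

## Appendix A: Proof of Theorem 1

All derivatives are taken along the run at the chosen point $(\Lambda,X)$. Call a slot *late* if it belongs to the last $\tau$ steps of the probe experiment.

**Claim 1:** Eq. (4) holds.

Let $A_{vu}$ be the partial derivative, in $z_u$, of the right-hand side of Eq. (2) for slot $v$. Set $A_{vu}=0$ if $v$ is clamped. Let $Z_v=\partial^2z_v/\partial\Lambda\,\partial X$. For a computed slot, the chain rule gives
$$Z_v=\sum_uA_{vu}Z_u+\sum_{u,w}h_{uwv}\,\kappa_u\otimes\xi_w.$$
This also holds for a clamped slot, whose value is affine in $(\Lambda,X)$, because both sides vanish.

A slot depends only on earlier slots, so $A$ is nilpotent and the system is solved by applying $(\mathrm{Id}-A)^{-1}$. Column $v$ of this inverse, restricted to the output slots, is $\eta_v$. This gives Eq. (4).

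**Claim 2:** For each neuron $i$, there are subspaces $U\subseteq\mathcal K$, $V\subseteq\mathcal X$, and $W\subseteq\mathcal Y$, of dimensions at most $N$, $\tau$, and $\tau$, such that $B_i$ lies in
$$E_i=(U\otimes V\otimes\mathcal Y)+(U\otimes\mathcal X\otimes W)+(\mathcal K\otimes V\otimes W).$$

Let $U$ be spanned by the $\kappa_u$ of all slots of neuron $i$. Let $V$ and $W$ be spanned by the $\xi_w$ and by the $\eta_v$ of its late slots, respectively.

Consider a nonzero term of $B_i$. Since $\xi_w\ne0$, the slot $w$ is late. Since $h_{uwv}\ne0$, the slot $v$ comes after $w$ and is also late. At least two of $u,w,v$ belong to neuron $i$. Hence, at least two of the statements $\kappa_u\in U$, $\xi_w\in V$, $\eta_v\in W$ hold, and the term lies in $E_i$.

**Claim 3:** The tensor $B_i$ has rank at most $3N\tau$, and $|\langle B_i,M\rangle|\le\sqrt{3kN\tau}\,\|B_i\|$.

Extend orthonormal bases of $U,V,W$ to orthonormal bases of $\mathcal K,\mathcal X,\mathcal Y$. In the product basis, a *fibre* is a set of coordinates with two indices fixed and the third free. By Claim 2, $B_i$ is supported on a union of at most $2N\tau+\tau^2\le3N\tau$ fibres. Assign each coordinate in this union to one fibre containing it. A tensor supported on a single fibre has rank at most one, which proves the first statement.

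Since $\|\hat X\|=\sqrt k\,\|X\|$, all $\Lambda$, $X$, and $Y$ satisfy
$$|\langle M,\Lambda\otimes X\otimes Y\rangle|=|\langle Y,\Lambda\hat X\rangle|\le\sqrt k\,\|\Lambda\|\,\|X\|\,\|Y\|.$$
So contracting $M$ with unit vectors in any two factors leaves a vector of squared norm at most $k$. In particular, the squared coordinates of $M$ on any fibre sum to at most $k$. On the support of $B_i$, they therefore sum to at most $3kN\tau$. The Cauchy–Schwarz inequality gives the second statement.

We now sum over the neurons and apply Cauchy–Schwarz again:
$$\rho^2\,kPC^2\,\|B\|^2=\langle B,M\rangle^2\le3kN\tau\Big(\sum_i\|B_i\|\Big)^2\le3kN\tau\,n\,\nu\,\|B\|^2.$$
Thus, $\rho^2PC^2\le3\nu nN\tau$. Substituting Eq. (3) proves the theorem. ∎

## Appendix B: Proof of Theorem 2

Four buffers of $PC$ neurons hold the input, the prediction, the received error, and the returned error. Loading, holding, clearing, and adding activities are fixed linear operations of the form (2). A plastic synapse transmits, at preset steps $t$, the current
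$$\Big(\theta_{ij}(0)+\sum_{t'<t}\alpha_{t'}z_{i,t'}z_{j,t'}\Big)z_{j,t-1},$$
which is also of the form (2).

Each plastic synapse has a reciprocal one with the same initial weight. The two receive the same increments, so they remain equal. All modules begin each phase together, and idle modules have zero activity. The rate $\alpha_t$ is zero except where stated.

**Claim 1:** If $P\ge C$, Algorithm 1 is exact and has the stated cost.

The invariant is that $\theta^Q=K$ for every $Q$ at the start of a round. We initialize the weights accordingly. Summing over tiles, Phase 1 then yields $K\hat X$. Phase 2 yields $\sum_s(K^\top\delta)_{(c,s),q-s}$ at $(c,q)$, which is the error returned by BP. After Phase 3,
$$\theta^Q=K+g\alpha\sum_{p\in Q}\delta_{\cdot,p}\,\hat X_{\cdot,p}^{\top},$$
whose mean over the $g$ groups is $K+\alpha\delta\hat X^\top$. Iteration $j$ of Phase 4 replaces column $j$ of every copy by this mean, and leaves the other columns of the tile unchanged. This restores the invariant.

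Each loop iteration takes $O(1)$ steps. So Phases 1–3 take $O(\sigma)$ steps, and Phase 4 takes $O(b)$. The number of neurons in the modules is at most
$$2b\,\lceil C/b\rceil\,\lceil kC/b\rceil\,\lceil P/\sigma\rceil\le16kPC^2/(\sigma b).$$

**Claim 2:** If $P<C$, there is an exact Hebbian network with the stated cost.

Partition the positions twice: into $\lceil P/\sigma\rceil$ groups $Q$ of size at most $\sigma$, and into $\lceil P/b\rceil$ groups $G$ of size at most $b$. Each pair $(G,Q)$ receives a module with a full $C\times kC$ weight matrix $\theta^{G,Q}$. The invariant is that $\sum_G\theta^{G,Q}=K$ for every $Q$. Initially, one summand is $K$ and the others are zero.

Phases 1 and 2 run as before. The buffers now sum over $G$, so both phases are correct by the invariant. In Phase 3, module $(G,Q)$ runs through the positions $p\in G$ and uses the rate $\alpha$. The sum over $G$ then increases by $\alpha\delta\hat X^\top$, and Phase 4 is not needed.

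Phases 1 and 2 take $O(\sigma)$ steps, and Phase 3 takes $O(b)$. The modules contain at most $4(k+1)CP^2/(\sigma b)$ neurons.

**Claim 3:** Both networks have $\nu=1$ at every point.

Only the currents of plastic synapses are nonlinear. During the late steps, only Phase 1 runs, and plasticity is off. Hence, in a nonzero term of Eq. (4):

- $v$ is a late slot of a postsynaptic neuron $i$;
- $w$ is the slot of a presynaptic neuron $j$ that $v$ reads;
- $u$ is an earlier slot of $i$ or $j$, at a step when plasticity was on.

When plasticity is on, a presynaptic neuron holds an entry of a probe input or of an indicator vector. Neither depends on $\Lambda$. So $u$ belongs to $i$, and the term is assigned to $i$.

Let $i$ represent output channel $a$ in a module that serves the group $Q$. Summing over $u$ gives
$$B_i=\sum_{p\in Q}\sum_j\nabla_\Lambda\theta_{ij}\otimes\nabla_X\hat X_{j,p}\otimes\mathbf e_{a,p},$$
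where $j=(c,s)$ runs over the columns of the module and $\mathbf e$ denotes a standard basis vector.

In the first network, $\nabla_\Lambda\theta_{ij}=\mathbf e_{a,j}$. In the second, it equals $\mathbf e_{a,j}$ if $p(c)-s\in G$, and zero otherwise. In both cases, the tensors $B_i$ partition the nonzero entries of $M$. They are therefore orthogonal, and $\nu=1$. ∎

## Appendix C: Proofs of Theorem 3 and Corollary 4

*Proof of Theorem 3.* An exact network has $M=\sum_iB_i$. Claim 3 of Appendix A and Eq. (3) give
$$R\le3nN\tau\le9k^2\,n\tau T\,C/D.$$

For the converse, take a decomposition of minimal length,
$$K\hat X=\sum_{\ell=1}^R\langle\mathbf u_\ell,K\rangle\langle\mathbf v_\ell,X\rangle\,\mathbf w_\ell.$$
Differentiating $\langle\delta,K\hat X\rangle$ in $K$ and in $X$ gives
$$\delta\hat X^\top=\sum_\ell\langle\mathbf w_\ell,\delta\rangle\langle\mathbf v_\ell,X\rangle\,\mathbf u_\ell,\qquad
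\nabla_X\langle\delta,K\hat X\rangle=\sum_\ell\langle\mathbf w_\ell,\delta\rangle\langle\mathbf u_\ell,K\rangle\,\mathbf v_\ell.$$

Keep the kernel in the activities of $kC^2$ neurons, and use the four buffers of Appendix B. Each of these three sums is computed by $R$ further neurons. Such a neuron obtains its two linear forms through fixed synapses in two consecutive steps, and then multiplies these two entries of its own history. Fixed synapses form the sums. The kernel neurons add $\alpha\delta\hat X^\top$ to their activities at the end of the round. Every operation has the form (2), and a round takes $O(1)$ steps.

The network has $O(R+PC+kC^2)$ neurons. Some kernel acts on inputs as a permutation of their entries, so the $\mathbf v_\ell$ span $\mathcal X$ and $R\ge PC$. No nonzero kernel acts as zero, so the $\mathbf u_\ell$ span $\mathcal K$ and $R\ge kC^2$. Hence, $n=O(R)$. ∎

*Proof of Corollary 4.* Let $R'$ be the rank of multiplying a $C\times C$ matrix by a $C\times P$ matrix. The tensor $M$ is a sum of $k$ such products, one per offset, and restricting the kernel to one offset leaves one of them. Thus, $R'\le R\le kR'$.

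Splitting the columns of the second matrix into blocks gives $R'\le\lceil P/C\rceil R_C$ and $R_C\le\lceil C/P\rceil R'$. For $P=\Theta(C)$, we obtain $R=\Theta(R_C)$, $D=\Theta(C)$, and $PC=\Theta(C^2)$. By Theorem 3, every exact network then has $n\tau T=\Omega(R_C)$, and $n=O(R_C)$ suffices in constant time. Since $\tau\le T$ and $R_C=C^{\omega+o(1)}$, all statements follow. ∎
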